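# Prescribed Orbit Sizes for Cluster Assignment: Sharp Sparsity Bounds and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the least number $m^\star$ of edges in a weakly connected directed graph, with opposite edges allowed, whose automorphism group has $k\ge2$ orbits of prescribed sizes. Sharf and Zelazo bounded $m^\star$ from below by the weight $m$ of a minimum spanning tree, and from above using a minimum Hamiltonian path. The ratio of their bounds can be linear in the number of nodes. We give a polynomial-time construction with at most $\big(1+\frac{\max\{1,k-3\}}{k-1}\big)m\le 2m$ edges, and show that this factor is best possible for every $k$. We determine $m^\star$ exactly when the sizes are distinct and pairwise coprime. We also prove that, for some $\varepsilon>0$, it is NP-hard to distinguish $m^\star=m$ from $m^\star\ge(1+\varepsilon)m$, even when the sizes are written in unary.

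## 1 Introduction

In many multi-agent systems (MAS), the agents are required to split into groups and to agree within each group. Symmetry is one way of enforcing such agreement. Sharf and Zelazo [3] showed that, in a homogeneous diffusively coupled network satisfying suitable passivity assumptions, agents in the same orbit of the automorphism group of the graph converge to the same output. This raises the question of designing graphs with given orbits. Klickstein and Sorrentino [4] generate symmetric graphs from a given quotient, and related realization questions are surveyed in [5].

The sparsity of such graphs was studied by Sharf and Zelazo [1,2], whose bounds are, to our knowledge, the best available. Given sizes $r_1,\dots,r_k$, they weight each pair $\{i,j\}$ by $\operatorname{lcm}(r_i,r_j)$. They show that a weakly connected graph with these orbit sizes has at least $m$ edges, where $m$ is the weight of a minimum spanning tree. Their construction, however, needs a Hamiltonian path, because a branching tree may create unwanted automorphisms [1, Remark 1]. The best path is the solution of a traveling salesman problem, and it can be far heavier than the best tree.

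We close this gap up to a constant factor, which we determine. First, we show that a minimum spanning tree can always be used, at the price of directed cycles on some of its leaves (Theorem 2). For $k\ge4$ and $r_1\le\dots\le r_k$, this gives at most $m+r_2+\dots+r_{k-2}$ edges. Second, we prove a stronger lower bound for distinct, pairwise coprime sizes, and obtain the exact optimum in that case (Theorem 3). Together these results give the worst-case ratio between the optimum and $m$ for each $k\ge2$ (Corollary 2). Third, we show that approximating the optimum within some constant factor is NP-hard (Theorem 4), so no efficiently computable formula covers all sizes unless P = NP. Like the bounds in [1], our results concern orbits. They do not assert that different orbits converge to different values; see Section 4.

Section 2 recalls the setting and the known bounds. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

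**Notations.** Graphs are finite and directed, without loops or repeated edges. Two opposite edges are allowed, as they are in [1, Algorithm 1] when the smallest size is 2; Remark 1 discusses forbidding them. A graph is weakly connected if it is connected when directions are ignored. The degree of a node counts both incoming and outgoing edges. Throughout, $k\ge2$, and $r_1,\dots,r_k$ are positive integers with sum $n$ and greatest common divisor $d$. Their distinct values are $s_1<\dots<s_t$. We call $i\in[k]=\{1,\dots,k\}$ a *cluster* of *size* $r_i$. The weight of a tree $\mathcal T$ on $[k]$ is
$$w(\mathcal T)=\sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j).$$

## 2 Symmetries and Orbits in Networks

This section collects the material we need from [1,3].

### 2.1 Diffusive Networks and OS-type Graphs

A diffusively coupled network places an agent on each node of a graph $\mathcal G=(\mathbb V,\mathbb E)$ and a controller on each edge. If $\mathcal E$ is the incidence matrix, $y$ the vector of agent outputs and $\mu$ the vector of controller outputs, then the controllers receive $\zeta=\mathcal E^Ty$ and the agents receive $u=-\mathcal E\mu$. For identical agents and identical controllers, the relevant symmetries form the group $\operatorname{Aut}(\mathcal G)$ of permutations of $\mathbb V$ preserving the directed edges.

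**Definition 1** ([1]). A graph is of *type* OS$(r_1,\dots,r_k)$ if it is weakly connected and the orbits $V_1,\dots,V_k$ of its automorphism group have sizes $r_1,\dots,r_k$.

We write $m^\star$ for the least number of edges in such a graph.

### 2.2 Quotients and the Known Bounds

Let $\mathcal G$ be of type OS$(r_1,\dots,r_k)$. All nodes of $V_i$ have the same number of out-neighbors in $V_j$, and the same number of in-neighbors in $V_j$. Hence, for all $i,j$, including $i=j$,
$$\text{the number of edges from } V_i \text{ to } V_j \text{ is a multiple of }\operatorname{lcm}(r_i,r_j).\tag{1}$$
Let $e_{ij}$ count the edges between $V_i$ and $V_j$ in either direction, and let $e_{ii}$ count the edges inside $V_i$. The *quotient* of $\mathcal G$ is the undirected graph on $[k]$ joining $i\ne j$ when $e_{ij}>0$. It is connected, and this gives the first inequality below.

**Theorem 1** ([1, Theorems 2 and 3]). *We have $m\le m^\star\le M$, where*
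$$m=\min_{\mathcal T\text{ tree on }[k]}w(\mathcal T),\qquad M=\min_{\mathcal T\text{ path on }[k]}w(\mathcal T)+s_1 .$$

If a tree is rooted at a smallest cluster, the edge from any other cluster $j$ to its parent weighs at least $r_j$. Therefore
$$m\ge n-s_1.\tag{2}$$

## 3 Sparse Cluster Assignment

We consider the following quantitative form of [1, Problem 2].

**Problem 1.** Given $r_1,\dots,r_k$, estimate $m^\star$, and efficiently construct a graph of type OS$(r_1,\dots,r_k)$ whose number of edges is close to $m^\star$.

### 3.1 Construction from Trees and an Upper Bound

Algorithm 1 uses the wiring of [1, Algorithm 1] between clusters. In [1], a single directed cycle is added to make the graph connected. We also use such cycles as labels that automorphisms must respect. The general idea of removing automorphisms by attaching distinguishable subgraphs goes back to Frucht [6].

> **Algorithm 1** (Lifting a tree)
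>
> **Input:** Sizes $r_1,\dots,r_k$, an oriented tree $\mathcal T$ on $[k]$, and a set $R\subseteq\{i:r_i\ge2\}$.
>
> **Output:** A graph $\mathcal G(\mathcal T,R)$.
>
> 1. For each $i$, create nodes $V_i=\{v^i_p\}$, with the index $p$ read modulo $r_i$.
> 2. For each edge $i\to j$ of $\mathcal T$ and each integer $p$, include the edge $v^i_p\to v^j_p$.
> 3. For each $i\in R$ and each integer $p$, include the edge $v^i_p\to v^i_{p+1}$. These edges form the *ring* on $V_i$.

The output has $w(\mathcal T)+\sum_{i\in R}r_i$ edges.

**Proposition 1.** *Let $\mathcal G=\mathcal G(\mathcal T,R)$.*

*i) Each $V_i$ is contained in an orbit of $\operatorname{Aut}(\mathcal G)$.*

*ii) If $d=1$ or $R\ne\emptyset$, then $\mathcal G$ is weakly connected.*

*iii) Suppose that $\mathcal T$ is oriented away from a root, that the clusters in $R$ have distinct sizes, and that the sinks of $\mathcal T$ outside $R$ have distinct depths. Then the orbits are exactly $V_1,\dots,V_k$.*

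*Proof.* The map $v^i_p\mapsto v^i_{p+1}$, applied to all clusters at once, is an automorphism. This proves i).

For each integer $p$, the nodes $v^1_p,\dots,v^k_p$ carry a copy $\mathcal T_p$ of $\mathcal T$, and these copies cover all nodes. The copies $\mathcal T_p$ and $\mathcal T_{p+r_i}$ share a node. By Bézout's identity, $\mathcal T_p$ and $\mathcal T_{p+d}$ lie in the same weak component. Moreover, any ring joins $\mathcal T_p$ to $\mathcal T_{p+1}$. This proves ii).

For iii), we show that each $V_i$ is invariant under $\operatorname{Aut}(\mathcal G)$. The only directed cycles of $\mathcal G$ are the rings. Their lengths are distinct, so $V_i$ is invariant for every $i\in R$.

For a node $v$, let $h(v)$ be the largest number of non-ring edges on a directed walk ending at $v$. Automorphisms preserve $h$. The value $h(v^j_p)$ is the depth of $j$, because each non-ring edge raises the depth by one and $\mathcal T_p$ contains a directed path from its root to $v^j_p$. The nodes of out-degree zero are exactly those in the sets $V_j$ with $j$ a sink outside $R$. These sets have distinct values of $h$, so each is invariant.

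Thus $V_j$ is invariant for every sink $j$. If $V_j$ is invariant and $i$ is the parent of $j$, then $V_i$ is invariant too, since it is the set of nodes outside $V_j$ with an edge into $V_j$. Every cluster is a sink or an ancestor of a sink, so iii) follows. ∎

**Definition 2.** A tree $\mathcal T$ on $[k]$ is *admissible* if it is a path, or if its leaves have pairwise distinct sizes, all at least 2. For a path, set $\lambda(\mathcal T)=0$ if $d=1$ and $\lambda(\mathcal T)=s_1$ otherwise. For any other admissible tree, let $\lambda(\mathcal T)$ be the total size of its leaves, excluding the two largest.

Restricting to admissible trees costs no weight.

**Proposition 2.** *There is an admissible tree of weight $m$ with at most $\max\{2,t-1\}$ leaves. It can be found in time polynomial in the binary length of the input.*

*Proof.* If $t=1$, any path will do. Otherwise, let $\mathcal T_0$ be a minimum spanning tree on $\{s_1,\dots,s_t\}$ for the lcm weights, found by Kruskal's algorithm. If $s_1=1$, take instead the star centered at $1$, which is minimal by (2).

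Root $\mathcal T_0$ at a leaf. Replace each size by a path through all clusters of that size. For each non-root size, join the first cluster of its path to the last cluster of its parent's path. The resulting tree $\mathcal T$ satisfies
$$w(\mathcal T)=w(\mathcal T_0)+n-(s_1+\dots+s_t).$$
It has exactly one leaf for each leaf of $\mathcal T_0$, of the same size, and no other leaves. It therefore has at most $\max\{2,t-1\}$ leaves, of distinct sizes. A leaf of size 1 occurs only if $t=2$, in which case $\mathcal T$ is a path. Hence $\mathcal T$ is admissible.

To see that $w(\mathcal T)=m$, take any rooted tree on $[k]$, and choose for each size a cluster of that size with least depth. The parent of a chosen non-root cluster has a different size, whose least depth is smaller. The $t-1$ edges from these clusters to their parents therefore project onto a spanning tree of $\{s_1,\dots,s_t\}$, and weigh at least $w(\mathcal T_0)$ in total. The edge from each unchosen cluster $j$ to its parent weighs at least $r_j$, and these sizes sum to $n-(s_1+\dots+s_t)$. ∎

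We can now state the main upper bound.

**Theorem 2.** *For every admissible tree $\mathcal T$, there is a graph of type OS$(r_1,\dots,r_k)$ with $w(\mathcal T)+\lambda(\mathcal T)$ edges. In particular, $m\le m^\star\le m+\Delta$, where*
$$\Delta=\begin{cases}s_2+s_3+\dots+s_{t-2}, & t\ge4,\\ s_1, & t\le3,\ d>1,\\ 0, & t\le 3,\ d=1.\end{cases}\tag{3}$$
*A graph with at most $m+\Delta$ edges can be constructed in time polynomial in $n$.*

*Proof.* If $\mathcal T$ is a path, orient it from one end. Take $R=\emptyset$ if $d=1$, and otherwise let $R$ consist of one cluster of size $s_1\ge2$. If $\mathcal T$ is not a path, orient it away from its largest leaf, and let $R\neq\emptyset$ consist of all leaves except the two largest.

In both cases, the sizes in $R$ are distinct and at most one sink lies outside $R$. By Proposition 1, $\mathcal G(\mathcal T,R)$ has the required type, and it has $w(\mathcal T)+\lambda(\mathcal T)$ edges.

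Now take the tree of Proposition 2. If it is a path, as it must be when $t\le3$, then $\lambda(\mathcal T)\le\Delta$. Otherwise, its leaves have sizes $\ell_1>\dots>\ell_L$ with $3\le L\le t-1$. Since $\ell_a\le s_{t+1-a}$, we obtain
$$\lambda(\mathcal T)=\ell_3+\dots+\ell_L\le s_{t-2}+\dots+s_2 .$$
Algorithm 1 runs in time polynomial in $n$, which completes the proof. ∎

Every path is admissible, so the minimum of $w+\lambda$ over admissible trees is at most $\min\{M,m+\Delta\}$. Theorem 2 thus contains the upper bound of Theorem 1. It also shows that the lower bound $m$ is asymptotically exact for typical sizes.

**Corollary 1.** *Let $\rho=\max_{i\ne j}\gcd(r_i,r_j)$. Then $m^\star\le(1+\rho/s_1)m$. For fixed $k$, all but a fraction $O(Q^{-1/3})$ of the vectors in $\{1,\dots,Q\}^k$ satisfy $m^\star\le(1+Q^{-1/3})m$.*

*Proof.* For $i\ne j$ we have $\operatorname{lcm}(r_i,r_j)\ge s_1r_j/\rho$. The argument for (2) then gives $m\ge s_1(n-s_1)/\rho$, while $\Delta\le n-s_1$. This proves the first claim.

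For a uniformly random vector, the event $\rho>Q^{1/3}$ has probability at most $\binom k2\sum_{g>Q^{1/3}}g^{-2}=O(Q^{-1/3})$. The event $s_1<Q^{2/3}$ has probability at most $kQ^{-1/3}$. ∎

**Remark 1.** The construction uses opposite edges only in a ring of length 2, so it uses none if no size equals 2. If opposite edges are forbidden, $2m$ edges still suffice for all sizes. For a non-path with a leaf of size 2, omit the ring on that leaf instead of on the second largest. For a path, move the ring to a cluster of size greater than 2. If all sizes are 2, use no ring and include all four edges from the first cluster of the path to the second. Each variant adds at most $n-s_1\le m$ edges to $m$.

### 3.2 Optimal OS-type Graphs for Coprime Sizes

We next show that the term $\Delta$ cannot be reduced in general. The following bookkeeping is used here and in Section 3.3.

Let $\mathcal G$ be of type OS$(r_1,\dots,r_k)$, with $r_1$ smallest. Fix a spanning tree of its quotient, rooted at cluster 1. A *link* is a pair $\{i,j\}$, possibly with $i=j$, such that $e_{ij}>0$. Its *surplus* is $e_{ij}-r_1r_j$ if $i$ is the parent of $j$, and $e_{ij}$ if it is not a tree edge. Then
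$$\text{the surpluses sum to }\ |\mathbb E|-r_1(n-r_1).\tag{4}$$

**Theorem 3.** *Let $r_1<\dots<r_k$ be pairwise coprime. Then $m=r_1(n-r_1)$, and*
$$m^\star=\begin{cases}m, & k\le3,\\ m+r_3+\dots+r_{k-2}, & k\ge5\text{ and } r_2=r_1+1,\\ m+r_2+\dots+r_{k-2}, & \text{otherwise.}\end{cases}$$

*Proof.* In a tree rooted at 1, the edge from $j$ to its parent weighs at least $r_1r_j$, with equality for the star. This gives $m$. Theorem 2 settles the case $k\le3$ and gives the upper bound in the third case.

For the upper bound in the second case, take the tree with edges
$$k\to1,\qquad 1\to2\to3,\qquad 1\to j\quad(4\le j\le k-1),$$
and let $R=\{4,\dots,k-2\}$. The tree has weight $m+(r_2-r_1)r_3=m+r_3$. Its sinks outside $R$ are $3$ and $k-1$, of depths 3 and 2. Proposition 1 gives the required graph.

For the lower bounds, let $k\ge4$ and let $\mathcal G$ be of type OS$(r_1,\dots,r_k)$. Call a link *basic* if it has the form $\{1,j\}$ with $j\ne1$ and $e_{1j}=r_1r_j$. Call a cluster $j\ge2$ *plain* if its only link is basic. We first bound the number of plain clusters, and then show that the others force a large surplus.

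If $j$ is plain, then by (1) the edges meeting $V_j$ are either all possible edges from $V_1$ to $V_j$, or all possible edges from $V_j$ to $V_1$. Suppose two plain clusters had the same direction. Their nodes would have identical in-neighbors and out-neighbors, so transposing a node of one with a node of the other would be an automorphism. This is impossible for distinct orbits. Hence at most two clusters are plain.

By (1), all surpluses are nonnegative. Let $J=\{j:r_j\ge r_1+2\}$. We claim that a non-basic link has surplus at least $r_l$ for each of its members $l\ne1$, and at least $r_i+r_j$ if it joins two distinct members $i,j$ of $J$.

For a link $\{j,j\}$, the surplus is $e_{jj}\ge r_j$. For a non-basic link $\{1,j\}$ with $j\neq1$, we have $e_{1j}\ge2r_1r_j$, so the surplus is at least $r_j$. Finally, consider distinct $i,j\ge2$, named so that $j$ is not the parent of $i$. The surplus is at least $(r_i-r_1)r_j$. Put $g=\min\{r_i,r_j\}-r_1\ge1$. Then $(r_i-r_1)r_j\ge gr_j$, and also
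$$(r_i-r_1)r_j=(r_i-r_1)r_1+(r_i-r_1)(r_j-r_1)\ge gr_1+g(r_i-r_1)=gr_i .$$
Since $g\ge2$ when $i,j\in J$, the claim follows.

Every non-plain cluster $j\ge2$ lies in a non-basic link. By (4) and the claim,
$$|\mathbb E|-m\ \ge\sum_{j\in J,\ j\text{ not plain}}r_j\ \ge\ \sum_{j\in J}r_j-r_{k-1}-r_k .$$
Here $J=\{3,\dots,k\}$ if $r_2=r_1+1$, and $J=\{2,\dots,k\}$ otherwise. This is the stated bound, except when $k=4$ and $r_2=r_1+1$. In that case one of the clusters $2,3,4$ is not plain, so some link has surplus at least $r_2$, as required. ∎

**Corollary 2.** *For every $k\ge2$,*
$$\sup_{r_1,\dots,r_k}\frac{m^\star}{m}=1+\frac{\max\{1,k-3\}}{k-1},$$
*and the graph with at most $m+\Delta$ edges from Theorem 2 is always within this factor of $m$. For each fixed $k\ge4$, there are sizes with $n\to\infty$ for which $m^\star<2n$ and $M=\Omega(n^2)$.*

*Proof.* If $t\le3$, then (2) gives $\Delta\le s_1\le m/(k-1)$. If $t\ge4$, then $\Delta$ is the sum of the $t-3$ smallest numbers among $s_2,\dots,s_t$. By (2),
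$$\Delta\le\frac{t-3}{t-1}\,m\le\frac{k-3}{k-1}\,m .$$

For sharpness when $k\le3$, take all sizes equal to $r\ge2$, as in [1, Corollary 1]. The number of edges is a multiple of $r$ by (1), and is at least $kr-1$ by connectivity. Thus $m^\star\ge kr$, while $m=(k-1)r$.

For $k\ge4$, take $r_1=1$ and $r_j=1+(b+j)\,k!$ for $2\le j\le k$, where $b$ is a positive integer. A prime dividing two of these numbers divides $(j-i)\,k!$ for some $2\le i<j\le k$. It then divides $k!$, which is impossible. Theorem 3 therefore applies, and $m^\star/m\to1+\frac{k-3}{k-1}$ as $b\to\infty$. Here $m=n-1$, so $m^\star<2n$. Every path has at least $k-3$ edges avoiding cluster 1, so $M\ge(k-3)r_2^2=\Omega(n^2)$. ∎

### 3.3 Hardness of Approximation

Corollary 2 gives a polynomial-time 2-approximation of $m^\star$. We now show that the factor cannot be brought arbitrarily close to 1, unless P = NP.

We use the following result of Feige [7, Proposition 2.1.2]. Consider CNF formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. For some $\delta_0>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.

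**Theorem 4.** *There is $\varepsilon>0$ such that it is NP-hard to distinguish sizes with $m^\star=m$ from sizes with $m^\star\ge(1+\varepsilon)m$. This holds even if the sizes are distinct, are written in unary, and include 1, so that $m=n-1$.*

*Proof.* We first normalize the formula and encode it by sizes. We then treat the satisfiable and unsatisfiable cases in turn.

*The formula.* Following Tovey [8], replace the five occurrences of each variable $x$ by new variables $x_1,\dots,x_5$, and add the clauses $\bar x_i\vee x_{i+1}$, with indices modulo 5. This preserves satisfiability and multiplies the number of clauses by four. Let $N$ be the new number of clauses. If an assignment violates $\nu$ of them, then setting each $x=x_1$ violates at most $5\nu$ original clauses. In the unsatisfiable case, every assignment therefore violates at least $\delta N$ clauses, where $\delta=\delta_0/20$.

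Each clause now has two or three variables. Each variable lies in exactly three clauses, once with one sign and twice with the other, and no two variables lie in the same three clauses. A clause shares variables with at most six others. We can thus greedily assign to each clause $C$ a prime
$$a_C\in A=\{3,5,7,11,13,17,19\}$$
so that clauses sharing a variable receive different primes.

*The sizes.* By Chebyshev's estimates, we can choose $P>19$, polynomial in $N$, such that $[P,2P]$ contains $30N$ primes. All primes $p_C$ and $q$ below are distinct primes from this interval. The sizes will be distinct, so we name clusters by their sizes.

- There is a *root* of size 1.
- Each clause $C$ has a *hub* $h_C=a_Cp_C$.
- Let a variable occur with one sign in $C_0$ and with the other sign in $C_1,C_2$. Write $a_i=a_{C_i}$ and $z=p_{C_0}p_{C_1}p_{C_2}$. The variable has three *occurrences* and two *tokens*, respectively
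$$o_0=2a_0z,\quad o_1=a_1z,\quad o_2=a_2z,\qquad\text{and}\qquad \tau_1=2a_0a_1z,\quad \tau_2=2a_0a_2z .$$
The occurrence $o_i$ belongs to $C_i$.
- For each clause $C$ and each $a\in A$, there are four *fillers* $h_Cq^2$. Each has its own prime $q$ and its own token $ah_Cq^2$. A clause with two variables has one further filler $h_Cq^2$, with a new prime $q$ and no token.

A *group* consists of the five clusters of a variable, or of one filler with its token, if it has one. Every size in a group lies between $P^3$ and a constant multiple of $P^3$. Hence $n\le cNP^3$ for an absolute constant $c$, and the reduction is polynomial in unary.

The *candidates* of a clause are its occurrences and its fillers. Each clause has exactly 31 candidates.

Each size in a group has exactly three prime factors in $[P,2P]$, counted with multiplicity, and their product identifies the group. Sizes from different groups therefore never divide one another. Since $a_0,a_1,a_2$ are distinct odd primes, we obtain two facts about divisibility among the sizes.

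- **(D1)** The proper divisors of a candidate of $C$ are $1$ and $h_C$.
- **(D2)** The proper multiples of $o_0$ are $\tau_1,\tau_2$. For $i=1,2$, the only proper multiple of $o_i$ is $\tau_i$. The only proper multiple of a filler is its token, if any. Tokens have no proper multiples.

Say that a node $v$ *hangs from* a node $v'$ with *shape* $(\pm,\alpha,\beta)$ if the following holds. Exactly one edge joins $v$ to $v'$, with direction recorded by the sign. All other edges at $v$ join it to nodes of degree one, with $\alpha$ of these edges entering $v$ and $\beta$ leaving it. Two nodes hanging from the same node with the same shape are exchanged by an automorphism. We call the following 30 shapes *common*:
$$(\pm,0,0),\qquad(\pm,a,0),\qquad(\pm,0,a),\qquad a\in A .$$

*The satisfiable case.* Fix a satisfying assignment, and build a rooted tree $\mathcal T$ as follows. The hubs are the children of the root, and the candidates of $C$ are the children of $h_C$. The token of a filler is a child of that filler. For each variable, both tokens are children of $o_0$ if its literal in $C_0$ is true. Otherwise, $\tau_i$ is a child of $o_i$ for $i=1,2$.

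Each parent's size divides its child's size, so $w(\mathcal T)=n-1$. For any orientation, $\mathcal G=\mathcal G(\mathcal T,\emptyset)$ is weakly connected by Proposition 1, and is hence an oriented tree.

We orient $\mathcal T$ so that the candidates of each clause hang from their hub with distinct shapes.

- The 28 fillers with tokens receive the 28 shapes $(\pm,a,0)$ and $(\pm,0,a)$.
- The childless candidates are the false occurrences and the filler without a token, if present. There are at most two of them, since the clause is satisfied. They receive different shapes among $(\pm,0,0)$.
- A true occurrence $o_0$ can take any of the four shapes $(\pm,a_1,a_2)$ and $(\pm,a_2,a_1)$. A true occurrence $o_1$ or $o_2$ can take any of $(\pm,2a_0,0)$ and $(\pm,0,2a_0)$. None of these shapes is common. A clause has at most three true occurrences, so we can choose distinct shapes for them.

All nodes of $\mathcal G$ are within distance three of the root node, and at least two of its branches reach that distance. The root node is thus the unique center of the tree, and automorphisms preserve the distance from it.

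Exactly $q^2$ nodes hang from each node of $h_C$ with shape $(+,3,0)$, where the prime $q$ belongs to a filler of $C$. Each hub is therefore invariant. A candidate is determined by its hub and its shape, and a token by its parent and the direction of its edges. All clusters are thus invariant. By Proposition 1 i), they are the orbits, so $m^\star=n-1=m$.

*The unsatisfiable case.* Let $\mathcal G$ be any OS-type graph with these sizes, and put $X=|\mathbb E|-(n-1)$. Fix a spanning tree of the quotient, rooted at the cluster of size 1. By (4), the surpluses sum to $X$.

Call a link *tight* if it joins a cluster $j$ to its parent $i$ and $e_{ij}=r_j$. Such a link has surplus zero. By (1), $r_i$ divides $r_j$ and all edges of the link have the same direction. Each node of $V_j$ meets exactly one of them, and each node of $V_i$ meets $r_j/r_i$ of them.

By (1) again, any other link has surplus at least $e_{ij}/2\ge(r_i+r_j)/4$. The clusters lying in non-tight links therefore have total size at most $4X$. Call a group *clean* if all links of its clusters are tight. At most $4X/P^3$ groups are not clean.

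Consider a candidate of $C$ in a clean group. By (D1), its parent is the root or $h_C$. By (D2), all its other links lead to children that are tokens of its group, and the nodes of these tokens have degree one. Its nodes thus hang from nodes of its parent cluster, all with the same shape, and this shape has $\alpha,\beta\le38$. Moreover, every node of the parent cluster has one of these nodes hanging from it.

Two such candidates with the same parent must have different shapes, since they are different orbits. In particular, at most $K=2\cdot39^2$ of them are children of the root.

Call a clause $C$ *good* if all its candidates lie in clean groups and are children of $h_C$. A group contains candidates of at most three clauses, so at most $12X/P^3+K$ clauses are not good.

Define an assignment by making the literal of each variable in its clause $C_0$ true exactly when both its tokens are children of $o_0$. A good clause has 31 candidates of distinct shapes, so one of these shapes is not common. Fillers and childless occurrences have common shapes, and so does $o_0$ when it has exactly one child. The candidate in question is therefore either an occurrence $o_0$ with both tokens as children, or an occurrence $o_i$, $i\in\{1,2\}$, with child $\tau_i$. In both cases its literal is true.

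Every good clause is thus satisfied, which gives $\delta N\le12X/P^3+K$. We may assume $N\ge2K/\delta$, since smaller formulas can be solved directly. Then
$$X\ge\frac{\delta NP^3}{24}\ge\frac{\delta}{24c}\,n,$$
and the theorem holds with $\varepsilon=\delta/(24c)$. ∎

**Remark 2.** The graph built in the satisfiable case is an oriented tree. Theorem 4 therefore remains true if opposite edges are forbidden. It also shows that deciding whether given numbers are the orbit sizes of an oriented tree is strongly NP-hard.

## 4 Numerical Example

First consider $n=534$ agents with sizes $1,101,103,107,109,113$. Here $m=533$. Theorem 2 uses the star centered at the singleton, with rings on the clusters of sizes $101$, $103$ and $107$. This graph has $844$ edges, and it is optimal by Theorem 3. Any path contains at least three edges between large clusters, so every graph produced by [1, Algorithm 1] has at least $3\cdot101\cdot103=31{,}209$ edges.

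Next consider the sizes $1,3,4,5$, for which $m=12$. The best path is $5-1-3-4$, and it gives 20 edges. Our graph has five nodes pointing to a central node, which points to the other seven. Three of those seven form a ring. It has $15=m^\star$ edges.

The second example also shows what the OS property does not guarantee. Take agents $\dot x=-x+u$, $y=x$, and identical static Lipschitz controllers $\mu=\varphi(\zeta)$. When the seven out-neighbors of the center agree, the two ring edges at a node contribute $\varphi(0)-\varphi(0)=0$ to its input. If these seven agents start from a common value, they therefore agree forever, although they form two orbits. Agreement of this kind is governed by external equitable partitions [9]. Requiring distinct limits for distinct orbits is a further design constraint, which we do not address.

## 5 Conclusions

The spanning-tree bound of Sharf and Zelazo determines the least number of edges in an OS-type graph with $k\ge2$ orbits up to the factor $1+\max\{1,k-3\}/(k-1)$. This factor is best possible, and it is achieved by a polynomial-time construction. For distinct, pairwise coprime sizes we found the exact optimum, while for general sizes approximating it within some constant factor is NP-hard. The best factor achievable in polynomial time remains open.
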